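# The Price of Correlation Detection in Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work optimizes a correlation detector jointly with the transmitted signal in non-Gaussian noise. We ask how far such a design can fall behind the likelihood-ratio test when that test is also given its best signal. The noise is assumed i.i.d. with a symmetric log-concave density, and the signal is limited only in average power. For a prescribed signal, the loss is unbounded over this class. With signal design, we prove that every pair of false-alarm and missed-detection exponents achieved by any detector at power $P$ is achieved by a matched filter at power $4P$. Power $2P$ suffices if the exponents are equal or one of them is zero. These bounds, 6 dB and 3 dB, hold at every power, and neither can be lowered for the class. They follow from a sharp inequality between the divergence of a shift and the Cramér transform. For communication in the same noise with unlimited bandwidth, correlation receivers need at most 3 dB more energy per bit than the Shannon limit, and this is also sharp. For the error exponent of any fixed number of messages, the worst-case power ratio lies between 2 and 3.

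**Index terms:** signal detection, correlation detection, signal design, error exponent, log-concave density, mismatched decoding, capacity per unit cost.

## 1 Introduction

A correlator is often the only detector that a small sensor can afford. It is optimal in Gaussian noise, but in other noise the likelihood-ratio test (LRT) generally applies a nonlinearity to every sample. A designer therefore needs to know how much transmitted power must be spent to dispense with that nonlinearity.

The classical answer concerns a given weak signal. The correlator then needs $J\sigma^2$ times the power of the LRT, where $\sigma^2$ is the noise variance and $J$ is the Fisher information for location; see [4]. This factor is unbounded even among symmetric log-concave densities, a class that contains the Gaussian, Laplace, logistic and uniform laws.

In radar and communication, however, the signal can be chosen. Johnson and Orsak [5] studied this choice for optimal non-Gaussian detectors. Merhav [2], [3] optimized the error exponents of correlators, and in [2] optimized the signal as well. Marciano and Merhav [1] extended the joint design to non-Gaussian background noise and to detectors with an energy term. They closed by asking about correlation receivers for communication. The works [1]–[3] optimize within a restricted class of detectors, and give no universal bound on the cost of the restriction.

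For communication, nearest-neighbor decoding achieves the Gaussian capacity [8]. In symmetric log-concave noise this is within about $0.254$ bit per sample of the true capacity [9]. An additive gap says nothing at low power, where the relevant quantity is the capacity per unit energy [6], [7].

We consider the hypotheses
$$
\mathcal H_0:\ Y_t=N_t,\qquad\qquad \mathcal H_1:\ Y_t=s_t+N_t,\qquad t=1,\dots,n. \tag{1}
$$
The noise is i.i.d., symmetric and log-concave. The signal has an average power constraint and no peak constraint. In this setting we obtain the following results.

1. A matched filter with four times the power attains the entire optimal trade-off between the false-alarm (FA) and missed-detection (MD) exponents. Twice the power suffices when the exponents are equal or one of them is zero.
2. Both constants are the best possible for the class. In the low-power limit, we also find the worst-case factor for every ratio of two positive exponents:
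$$
\Gamma=\frac{4(E_{\rm FA}+E_{\rm MD})}{(\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}})^2}\in[2,4). \tag{2}
$$
3. For a fixed number of messages, a correlation receiver with three times the power attains the optimal error exponent. With unlimited bandwidth, it needs at most twice the optimal energy per bit. The latter constant is sharp even though the signals and weights are arbitrary.

We know of no earlier bounds on these losses that are uniform over the class. The main tool is an inequality for log-concave densities, whose proof uses the Stein kernel (see [12]). The Cramér transform of a log-concave law has previously been compared with tail probabilities [13]. Here it is compared with the divergence between translates.

Section 2 sets up the problem and Section 3 proves the inequality. Section 4 treats detection, including the signal-induced noise of [1], [2]. Section 5 treats communication, and Section 6 lists what remains open.

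## 2 Problem Formulation and Preliminaries

Except in Example 2, the $N_t$ are independent copies of a random variable $N$ with density $f=e^{-\varphi}$, where $\varphi:\mathbb R\to(-\infty,\infty]$ is even and convex.

A signal $\mathbf s\in\mathbb R^n$ is *of power $P$* if $\|\mathbf s\|^2\le nP$. A detector is any measurable region on which $\mathcal H_0$ is rejected. A *correlator* rejects $\mathcal H_0$ when $\langle\mathbf w,\mathbf Y\rangle\ge\Theta$. It is a *matched filter* if $\mathbf w$ is proportional to $\mathbf s$.

A pair $(E_{\rm FA},E_{\rm MD})\in[0,\infty)^2$ is *achievable at power $P$* if there are signals of power $P$ and detectors for which both error probabilities tend to zero and
$$
\liminf_{n\to\infty}\Big(-\frac1n\ln P_{\rm FA}\Big)\ge E_{\rm FA},\qquad
\liminf_{n\to\infty}\Big(-\frac1n\ln P_{\rm MD}\Big)\ge E_{\rm MD}.
$$
Achievability by a correlator is defined in the same way. By a diagonal argument, both sets of achievable pairs are closed.

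The cumulant-generating function, the Cramér transform and the divergence of a shift are
$$
C(\theta)\triangleq\ln\mathbb E e^{\theta N},\qquad
I(r)\triangleq\sup_\theta\{\theta r-C(\theta)\},\qquad
D(s)\triangleq D\big(f(\cdot-s)\,\|\,f\big)=\mathbb E\varphi(N+s)-\mathbb E\varphi(N).
$$
All three are even. Define also
$$
\Psi(P)\triangleq\sup\{\mathbb E I(S):\ \mathbb ES^2\le P\},\qquad K\triangleq\sup_{r>0}\frac{I(r)}{r^2}.
$$

The function $\Psi$ is the least concave majorant of $P\mapsto I(\sqrt P)$. It is nondecreasing, and the supremum may be restricted to two-valued $S\ge0$. On-off choices of $S$ and the convexity of $I$ give
$$
P\sup_{r^2\ge P}\frac{I(r)}{r^2}\le\Psi(P)\le KP,\qquad\qquad
\Psi(\beta^2P)\le\beta\,\Psi(P)\quad(0<\beta\le1). \tag{3}
$$
The ratio $I(r)/r^2$ is bounded near zero, so $K=\infty$ implies $\Psi(P)=\infty$ for all $P>0$. This includes all bounded noise. If $K<\infty$, then $f$ is positive everywhere and $\Psi(P)/P\to K$ as $P\to0$.

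For every $G<\Psi(P)$ and all large $n$, there are nonnegative vectors $\mathbf r,\mathbf w$ such that
$$
\|\mathbf r\|^2\le nP,\qquad \sum_{t=1}^n[w_tr_t-C(w_t)]\ge nG, \tag{4}
$$
and $(r_t,w_t)$ takes at most two values, which do not depend on $n$. We call this a *design* of power $P$ and value $G$.

## 3 An Inequality for Symmetric Log-Concave Densities

The function $D$ limits arbitrary detectors, while $\Psi$ describes what correlators can achieve. The following theorem compares them.

**Theorem 1.** *If $f$ is symmetric and log-concave, then for every real $s$,*
$$
D(s)\le\Psi(2s^2). \tag{5}
$$
*More generally, for every $q\in[\frac12,1]$,*
$$
D(s)\le q\,\Psi\Big(\frac{4-2q}{q}\,s^2\Big). \tag{6}
$$

*Proof.* We may assume that $K<\infty$ and $s>0$.

**Step 1: normalization.** Take a supporting line of $\Psi$ at $(4-2q)s^2/q$. Its slope is positive because $I$ is unbounded. Multiplying $N$ and $s$ by a common constant changes neither side of (6), so we may take the line to be $P\mapsto P/(8-4q)+\delta$. The claim becomes
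$$
D(s)\le s^2/2+q\delta. \tag{7}
$$
For all $\theta$ and $r$ we have $\theta r-C(\theta)\le I(r)\le r^2/(8-4q)+\delta$. Choosing $r=(4-2q)\theta$ gives
$$
C(\theta)\ge(2-q)\theta^2-\delta\qquad\text{for all }\theta. \tag{8}
$$
In particular, $\delta\ge0$.

**Step 2: a lower bound on $\delta$.** For $y\ge0$, let $\bar F(y)=\Pr\{N>y\}$ and $\Pi(y)=\int_y^\infty\bar F$. The hazard rate, the mean residual life and the Stein kernel are
$$
h=\frac f{\bar F},\qquad m=\frac\Pi{\bar F},\qquad
\tau(y)=\frac1{f(y)}\int_y^\infty xf(x)\,dx=\frac{y+m(y)}{h(y)}.
$$
Put $u(y)=yh(y)$ and $H(y)=-\ln[2\bar F(y)]=\int_0^yh$.

Tail integrals of log-concave functions are log-concave [14]. Thus $\bar F$ and $\Pi$ are log-concave, and $h$ is nondecreasing. Since $f(y)=\int_y^\infty\varphi'f$ and $\bar F(y)=\int_y^\infty h\bar F$, we obtain
$$
0\le\varphi'\le h\le1/m,\qquad H\le u, \tag{9}
$$
where $\varphi'$ is the right derivative. Define
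$$
\zeta(y)\triangleq-\ln\big[2\bar F(y)+2yf(y)\big]=H(y)-\ln[1+u(y)]=\int_0^y\varphi'\,\frac{u}{1+u}. \tag{10}
$$
The last equality follows by differentiation. The first expression shows that $\zeta(y)\to\infty$ as $y\to\infty$.

Suppose that $y>0$ and $\tau(y)\le1$. Lemma 1 in the Appendix provides $\theta$ with $\theta^2\ge u(y)$ and $C(\theta)\le\theta^2-\zeta(y)$. Together with (8), this gives
$$
\delta\ge\zeta(y)+(1-q)u(y). \tag{11}
$$
The set of such $y$ is therefore bounded. Let $z$ be its supremum, or zero if it is empty. By continuity, $\tau\ge1$ on $[z,\infty)$. If $z>0$, then $\tau(z)=1$ and (11) holds at $z$.

**Step 3: the region beyond $z$.** For $y\ge0$, let
$$
W(y)\triangleq\Pr\{|N+s|>y\}-\Pr\{|N|>y\}=\int_0^s[f(y-x)-f(y+x)]\,dx.
$$
Then $0\le W\le1-e^{-H}\le1-e^{-u}$, and
$$
D(s)=\int_0^\infty\varphi'(y)W(y)\,dy,\qquad \frac{s^2}2=\int_0^\infty yW(y)\,dy.
$$
By log-concavity, $f(y-x)/f(y)$ is nondecreasing in $y$ and $f(y+x)/f(y)$ is nonincreasing. Hence $W/f$ is nondecreasing. Its restriction to $(z,\infty)$ is thus, almost everywhere, a nonnegative mixture of indicators of half-lines $(x,\infty)$ with $x\ge z$. On each such half-line,
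$$
\int_x^\infty[\varphi'(y)-y]f(y)\,dy=f(x)[1-\tau(x)]\le0.
$$
Consequently,
$$
D(s)-\frac{s^2}2\le\int_0^z[\varphi'(y)-y]W(y)\,dy. \tag{12}
$$
This proves (7) if $z=0$.

**Step 4: the region below $z$.** Let $z>0$, and write $\eta=h(z)=z+m(z)$ and $v=u(z)$. On $[0,z]$ we have $\varphi'\le\eta$, so $\varphi'(y)-y\le(1-y/\eta)\varphi'(y)$. The right side of (12) is therefore at most
$$
\Delta\triangleq\int_0^z\Big(1-\frac y\eta\Big)\varphi'(y)\big(1-e^{-u(y)}\big)\,dy.
$$
We claim that
$$
\Delta\le\zeta(z)\qquad\text{and}\qquad\Delta\le\tfrac12\zeta(z)+\tfrac14v. \tag{13}
$$

For $u\ge0$ we have $1-e^{-u}\le\frac43\cdot\frac u{1+u}$. Indeed, this is equivalent to $(3-u)e^u\le3+3u$, which is an equality at zero, and the left side has derivative at most $e$.

The function $\varphi'u/(1+u)$ is nondecreasing and $1-y/\eta$ is decreasing. Chebyshev's integral inequality and (10) give
$$
\Delta\le\frac43\Big(1-\frac z{2\eta}\Big)\zeta(z)\le\frac{2(2+v)}{3(1+v)}\,\zeta(z), \tag{14}
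$$
where we used $z/\eta\ge z/(z+1/\eta)=v/(1+v)$.

If $v\ge1$, (14) proves the first inequality in (13). If $v<1$, then $\eta^2=v+\eta m(z)\le2$, so $u(y)\le y\eta\le2y/\eta$ on $[0,z]$. There,
$$
\Big(1-\frac y\eta\Big)(1-e^{-u})\le\Big(1-\frac u2\Big)\frac u{1+u/2}\le\frac u{1+u},
$$
and (10) again gives $\Delta\le\zeta(z)$.

For the second inequality, note that $\zeta(z)\le v-\ln(1+v)\le v^2/(2+v)$. By (14),
$$
\Delta-\frac{\zeta(z)}2\le\frac{5+v}{6(1+v)}\cdot\frac{v^2}{2+v}\le\frac v4,
$$
where the last step reduces to $v^2-v+6\ge0$. This proves (13).

Finally, average the two bounds in (13) with weights $2q-1$ and $2-2q$. Using $q\ge\frac12$ and (11),
$$
\Delta\le q\zeta(z)+\tfrac12(1-q)v\le q\,[\zeta(z)+(1-q)v]\le q\delta.
$$
This is (7). ∎

**Example 1.** For the Laplace density $f(y)=\frac12e^{-|y|}$, we have $C(\theta)=-\ln(1-\theta^2)\ge\theta^2$ on $|\theta|<1$. Hence $K=\frac14$ and $\Psi(P)\sim P/4$ as $P\to0$. Also $D(s)=|s|-1+e^{-|s|}\sim s^2/2$ as $s\to0$. The constant 2 in (5) therefore cannot be reduced.

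## 4 Detectors Based on Correlation

### 4.1 The Loss under Joint Design of the Signal and the Correlator

**Theorem 2.** *Let the noise in (1) be i.i.d., symmetric and log-concave. Suppose that $(E_{\rm FA},E_{\rm MD})$ is achievable at power $P>0$ by arbitrary detectors.*

1. *The pair is achievable by a correlator at power $4P$.*
2. *If the exponents are equal, or one of them is zero, the pair is achievable by a correlator at power $2P$.*
3. *If both exponents are positive, then $(cE_{\rm FA},cE_{\rm MD})$ is achievable by a correlator at power $\Gamma P$, with $\Gamma$ given by (2). Here $c=1$ if $K=\infty$. Otherwise $c=\Psi(P)/(KP)$, which tends to 1 as $P\to0$.*

*In each case, the correlator may be a matched filter whose signal takes at most two values at each block length.*

*Proof.* We first find what correlators achieve. Take a design (4) of power $P'$ and value $G$. Transmit $2\mathbf r$, and use weights $\mathbf w$ and threshold $\langle\mathbf w,\mathbf r\rangle+nT$. The Chernoff bound and the symmetry of $N$ give
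$$
P_{\rm FA}\le e^{-n(G+T)},\qquad P_{\rm MD}\le e^{-n(G-T)}.
$$
Hence a correlator at power $4P'$ achieves every pair with
$$
E_{\rm FA}+E_{\rm MD}\le2\Psi(P'). \tag{15}
$$

Alternatively, transmit $\mathbf r$ and use the threshold $\langle\mathbf w,\mathbf r\rangle-n\epsilon$. Then $P_{\rm FA}\le e^{-n(G-\epsilon)}$, and $P_{\rm MD}\to0$ by the law of large numbers. The reflection $\mathbf y\mapsto\mathbf s-\mathbf y$ interchanges the hypotheses. Thus a correlator at power $P'$ achieves
$$
(E,0)\quad\text{and}\quad(0,E)\qquad\text{for every finite }E\le\Psi(P'). \tag{16}
$$

Replacing the signal by its projection onto $\mathbf w$ preserves both error probabilities and does not increase the power. This is the Cauchy–Schwarz argument of [1], [2], and it yields a two-valued matched filter. If $K=\infty$, the theorem already follows.

Now let $K<\infty$, and consider the given detectors. Combine Lemma 2 in the Appendix with (5) and the concavity of $\Psi$. Each exponent is at most $\Psi(2P)$, and for every $\beta\in(0,1)$,
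$$
E_{\rm FA}\le\Psi(2\beta^2P)\qquad\text{or}\qquad E_{\rm MD}\le\Psi(2(1-\beta)^2P). \tag{17}
$$
If both exponents are positive, take $\beta=E_{\rm FA}/(E_{\rm FA}+E_{\rm MD})$ and apply (3). In all cases we obtain
$$
E_{\rm FA}+E_{\rm MD}\le\Psi(2P)\le2\Psi(P). \tag{18}
$$
Together with (15), this proves part 1.

If one exponent is zero, part 2 follows from (18) and (16). If both equal $E$, then (17) with $\beta=\frac12$ gives $E\le\Psi(P/2)$, and we apply (15) with $P'=P/2$.

For part 3, use $\Psi(x)\le Kx$ in (17), with $\beta=\sqrt{E_{\rm FA}}/(\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}})$. This gives $(\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}})^2\le2KP$. Therefore
$$
c(E_{\rm FA}+E_{\rm MD})\le\frac\Gamma4\cdot2\Psi(P)\le2\Psi(\Gamma P/4),
$$
and (15) completes the proof. ∎

We make two remarks.

1. One sequence of signals and weights serves for the entire trade-off curve in part 1. Only the threshold changes.
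2. The correlator is allowed its own signal. At low power, this may be a sparse train of strong pulses, even when the LRT prefers a weak constant signal. This freedom is what removes the factor $J\sigma^2$.

### 4.2 Sharpness of the Constants

Consider the symmetric log-concave densities
$$
f_L(y)=\frac{L}{2(L+1)}\exp\{-L(|y|-1)^+\},\qquad L\ge16,
$$
which are flat on $[-1,1]$ and have steep exponential tails. Their Fisher information is $J=L^2/(L+1)>L-1$, so the classical loss $J\sigma^2$ is unbounded as $L\to\infty$.

**Theorem 3.** *Let $\Gamma_\beta=4[\beta^2+(1-\beta)^2]$ for $0<\beta<1$, and let $\Gamma_0=\Gamma_1=2$. Fix $\beta\in[0,1]$ and $\Gamma'<\Gamma_\beta$. For all large $L$, and all $P>0$ small enough depending on $L$, the pair*
$$
(E_{\rm FA},E_{\rm MD})=\frac{(L-1)P}2\,\big(\beta^2,(1-\beta)^2\big) \tag{19}
$$
*is achievable at power $P$ in noise $f_L$, but is not achievable by any correlator at power $\Gamma'P$.*

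For $0<\beta<1$, the number $\Gamma_\beta$ is the value of (2) at the pair (19). It equals 2 at $\beta=\frac12$ and tends to 4 as $\beta\to0$. Thus none of the power factors in Theorem 2 can be lowered for the class.

*Proof.* Let $\ell=\ln[f_L(N-s)/f_L(N)]$. Then $|\ell|\le L|s|$, $\mathbb Ee^\ell=1$, and $\ell/s\to\varphi'(N)$ almost surely as $s\to0$. Taylor expansion gives
$$
-\ln\mathbb Ee^{\beta\ell}=\tfrac12\beta(1-\beta)Js^2+o(s^2),\qquad D(s)=\tfrac12Js^2+o(s^2). \tag{20}
$$
Use the constant signal $\sqrt P$. For $0<\beta<1$, compare the log-likelihood ratio with $n(2\beta-1)JP/2$. The Chernoff bounds give exponents at least $\beta^2JP/2+o(P)$ and $(1-\beta)^2JP/2+o(P)$. For $\beta\in\{0,1\}$, Stein's lemma [15] gives the exponent $D(\sqrt P)$ for one error while the other tends to zero. Since $J>L-1$, the pair (19) is achievable for small $P$.

For the converse, set $\epsilon=L^{-1/2}$, $\xi=1-\epsilon$ and $\kappa=16\ln(2/\epsilon)=o(L)$. For each real $a$ we construct a law $Q_a$ with mean $a$, variance bounded uniformly in $a$, and
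$$
D(Q_a\|f_L)\le L(|a|-\xi)^++\kappa a^2. \tag{21}
$$

- If $|a|\le\frac14$, use the density $f_L(y)\big[1+ay\mathbf 1\{|y|\le1\}/\nu\big]$, where $\nu=\int_{-1}^1y^2f_L\ge\frac14$. Its divergence is at most its $\chi^2$-divergence, which is $a^2/\nu\le4a^2$.
- If $|a|>\frac14$, use the uniform law on $[a-\epsilon,a+\epsilon]$. Its log-likelihood ratio to $f_L$ is at most $L(|a|-\xi)^++\ln(2/\epsilon)$.

Suppose that correlators achieve a pair $(E_{\rm FA},E_{\rm MD})$ at power $P'$. Fix $P''>P'$, put $\mathbf r=\sqrt{nP''}\,\mathbf w/\|\mathbf w\|$, and write $\mathbf r=\mathbf a+\mathbf b$ in any way. Let $\mathbf U\sim\prod_tQ_{a_t}$ and $\mathbf V\sim\prod_tQ_{-b_t}$. Then
$$
\mathbb E\langle\mathbf w,\mathbf U\rangle-\mathbb E\langle\mathbf w,\mathbf s+\mathbf V\rangle
=\langle\mathbf w,\mathbf r-\mathbf s\rangle\ge\big(\sqrt{P''}-\sqrt{P'}\big)\sqrt n\,\|\mathbf w\|,
$$
while both variances are $O(\|\mathbf w\|^2)$. By Chebyshev's inequality, along a subsequence, one of the events $\{\langle\mathbf w,\mathbf U\rangle\ge\Theta\}$ and $\{\langle\mathbf w,\mathbf s+\mathbf V\rangle<\Theta\}$ has probability tending to one.

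For any laws $Q,Q'$ and any event $A$, data processing gives $Q(A)\ln[1/Q'(A)]\le D(Q\|Q')+\ln2$. Hence
$$
E_{\rm FA}\le\limsup_n\frac1n\sum_tD(Q_{a_t}\|f_L)\quad\text{or}\quad
E_{\rm MD}\le\limsup_n\frac1n\sum_tD(Q_{-b_t}\|f_L). \tag{22}
$$

Suppose first that both exponents are positive, and let $\gamma=E_{\rm FA}/(E_{\rm FA}+E_{\rm MD})$. Choose $a_t=r_t/2$ if $|r_t|\le2\xi$, and $a_t=\operatorname{sgn}(r_t)[\xi+\gamma(|r_t|-2\xi)]$ otherwise. Then
$$
(|a_t|-\xi)^+=\gamma(|r_t|-2\xi)^+\le\gamma r_t^2/(8\xi),
$$
and the same holds for $b_t$ with $1-\gamma$ in place of $\gamma$. Also $|a_t|,|b_t|\le|r_t|$. Substituting into (21) and (22) and letting $P''\downarrow P'$, we get
$$
E_{\rm FA}+E_{\rm MD}\le\Big(\frac L{8\xi}+\frac\kappa{\min\{\gamma,1-\gamma\}}\Big)P'. \tag{23}
$$
For the pair (19), $\gamma$ depends only on $\beta$. Thus $P'/P\ge\Gamma_\beta-o(1)$ as $L\to\infty$, uniformly in $P$.

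If $\beta=1$, take $\mathbf a=\mathbf r$ and $\mathbf b=\mathbf 0$. Then $\mathbf V$ has the true noise law, so $P_{\rm MD}\to0$ forces the first alternative in (22). Since $(|r|-\xi)^+\le r^2/(4\xi)$, we obtain $E_{\rm FA}\le[L/(4\xi)+\kappa]P'$, and so $P'/P\ge2-o(1)$. The case $\beta=0$ is symmetric. ∎

**Example 2.** Neither assumption on the density can simply be dropped.

(a) Let $f$ be the equal mixture of $\mathcal N(0,\epsilon^2)$ and $\mathcal N(0,1)$, which is symmetric and unimodal. For fixed $P$, the Bhattacharyya coefficient of $f$ and $f(\cdot-\sqrt P)$ has upper limit at most $\frac12$ as $\epsilon\to0$. The LRT therefore achieves equal exponents of $\ln2-o(1)$.

For any $\mathbf w$, the unit-variance samples carry at least half of $\|\mathbf w\|^2$ with probability at least $\frac12$. The upper tail of $\langle\mathbf w,\mathbf N\rangle$ is thus at least half that of $\mathcal N(0,\|\mathbf w\|^2/2)$. At power $P'$, a correlator's smaller exponent is then at most $P'/4$. So it needs $P'\ge4\ln2-o(1)$, however small $P$ is.

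(b) Let $N$ be a unit exponential variable, which is log-concave but not symmetric. With a constant signal, the test $\min_tY_t\ge\sqrt P$ achieves $(\sqrt P,\sqrt P)$.

For correlators, repeat the argument for (22) with $a_t=r_t^+$, so that only $a\ge0$ occurs in $Q_a$. Let $Q_a$ be exponential with mean $1+a$ for $a\le1$, and the law of $N+a$ for $a>1$. Its divergence from the noise law is at most $a^2$, so the smaller exponent is at most $P'$. The required ratio $P'/P\ge P^{-1/2}$ is unbounded.

### 4.3 Signal-Induced Noise

In [1], [2], the observation under $\mathcal H_1$ is $s_t+Z_t+N_t$. Let the $Z_t$ be i.i.d. and independent of the $N_t$, with mean zero and finite variance $\sigma_Z^2$. Their law need not be symmetric or log-concave. Put $P_1=P+\sigma_Z^2$.

**Corollary 1.** *Let $N$ be symmetric and log-concave, and let $(E_{\rm FA},E_{\rm MD})$ be achievable in this model at power $P$. Then a correlator achieves $(E_{\rm FA},0)$ at power $2P_1$. If also $|Z_t|\le z_0$, a correlator achieves $(E_{\rm FA},E_{\rm MD})$ at power $(2\sqrt{P_1}+z_0)^2$.*

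*Proof.* By Markov's inequality, $\|\mathbf s+\mathbf Z\|^2\le(1+\epsilon)nP_1$ with probability at least $\epsilon/(1+\epsilon)$. Some realization in this event has conditional MD probability at most $(1+1/\epsilon)P_{\rm MD}$. The pair is therefore achievable in model (1) at power $(1+\epsilon)P_1$. Letting $\epsilon\to0$ gives (18) with $P_1$ in place of $P$.

The construction of $(E,0)$ in (16) uses only the law of large numbers under $\mathcal H_1$, so it still applies. For the second claim, add $z_0$ to every sample of the signal $2\mathbf r$ used for (15). The weights are nonnegative, so this offsets every possible value of $\mathbf Z$. ∎

## 5 Correlation Receivers for Communication

We now turn to the problem proposed at the end of [1]. One of $M$ equiprobable signals $\mathbf s_1,\dots,\mathbf s_M$ is sent, and $\mathbf Y=\mathbf s_i+\mathbf N$ is received. A *correlation receiver* chooses the smallest $i$ that maximizes $\langle\mathbf w_i,\mathbf Y\rangle+b_i$. Our converses allow arbitrary weights and offsets, and our constructions use no offsets. The average error probability is denoted by $P_{\rm e}$.

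### 5.1 A Fixed Number of Messages

Here every signal is of power $P$, and the error exponent is $\liminf_n(-\frac1n\ln P_{\rm e})$.

**Theorem 4.** *Fix $M\ge2$, and let the noise be i.i.d., symmetric and log-concave. Any error exponent achieved by arbitrary receivers at power $P$ is achieved by a correlation receiver with equal-power signals at power $3P$. For $M=2$, power $2P$ suffices. For no $M$ does a factor smaller than 2 suffice for the whole class of densities.*

*Proof.* Let
$$
q=\frac{2\lfloor M/2\rfloor\lceil M/2\rceil}{M(M-1)}\in(\tfrac12,1].
$$
Take a design of power $P'$ and value $G$. Divide each of its two groups of time slots as evenly as possible among the sign patterns in $\{\pm1\}^M$ that have $\lfloor M/2\rfloor$ plus signs. Let $\varepsilon_{i,t}$ be the $i$-th sign in slot $t$, and set $s_{i,t}=\varepsilon_{i,t}r_t$ and $w_{i,t}=\varepsilon_{i,t}w_t$.

Up to rounding, any two messages differ on a fraction $q$ of each group. If $i$ is sent, then $j$ can win only if $\sum w_t(r_t+\varepsilon_{i,t}N_t)\le0$, where the sum is over these slots. By the Chernoff bound, this has probability at most $e^{-nqG+O(1)}$. Hence correlation receivers achieve the exponent $q\Psi(P')$. This settles the upper bounds if $K=\infty$.

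Let $K<\infty$, and suppose that some receivers achieve $E>0$ at power $P$. Averaging over pairs shows that two of the signals satisfy
$$
\|\mathbf s_i-\mathbf s_j\|^2\le2nMP/(M-1). \tag{24}
$$
The receiver distinguishes these two with error probabilities at most $MP_{\rm e}$. Lemma 2 with $\beta=\frac12$, inequality (6) and the concavity of $\Psi$ give
$$
E\le q\,\Psi\Big(\frac{(2-q)M}{q(M-1)}\,P\Big).
$$
The coefficient of $P$ is $3-1/(M-1)$ for even $M$, and $(3M^2-M)/(M^2-1)$ for odd $M$. It is at most 3, and equals 2 when $M=2$.

For the lower bound, take noise $f_L$ and the simplex signals
$$
s_{i,t}=\sqrt{P/(M-1)}\,\big(M\cdot\mathbf 1\{t\equiv i \bmod M\}-1\big),
$$
with any incomplete last period set to zero. By (20) with $\beta=\frac12$, maximum-likelihood decoding achieves $E=(L-1)MP/[4(M-1)]$ for small $P$.

Suppose that a correlation receiver achieves this exponent at power $P'$. Comparing the scores of its two closest signals is a binary correlator that achieves $(E,E)$. By (23) and (24),
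$$
2E\le(1+o(1))\,\frac L8\cdot\frac{2MP'}{M-1}.
$$
Thus $P'/P\ge2-o(1)$ as $L\to\infty$. ∎

### 5.2 Minimum Energy per Bit

Now let the number of samples be unrestricted. A rate $R$ per unit energy is achievable if $P_{\rm e}\to0$ as $M\to\infty$ with $\|\mathbf s_i\|^2\le(\ln M)/R$ for all $i$. Let $\mathsf C$ and $\mathsf C_{\rm corr}$ be the suprema of such rates for arbitrary receivers and for correlation receivers. The corresponding minimum energies per bit are $(\ln2)/\mathsf C$ and $(\ln2)/\mathsf C_{\rm corr}$. Verdú's theorem for memoryless channels with a zero-cost input [6] states that
$$
\mathsf C=\sup_{s\ne0}\frac{D(s)}{s^2}. \tag{25}
$$

**Theorem 5.** *For i.i.d. symmetric log-concave noise,*
$$
K\le\mathsf C_{\rm corr}\le\mathsf C\le2K.
$$
*For noise $f_L$, we have $\mathsf C\ge(L-1)/2$ and $\mathsf C_{\rm corr}\le L/4+O(\sqrt L)$. Hence $\mathsf C\le2\,\mathsf C_{\rm corr}$ throughout the class, and the constant 2 is the best possible.*

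*Proof.* The bound $\mathsf C\le2K$ follows from (25), (5) and (3).

The lower bound uses orthogonal signaling, as in [6], [7]. Give each message its own $k=\lfloor\ln M/(Rr^2)\rfloor$ slots, send amplitude $r$ in them, and choose the message with the largest sum over its slots. For $0<r'<r$, the error probability is at most $o(1)+Me^{-kI(r')}$. Thus every $R<I(r')/r^2$ is achievable, and $\mathsf C_{\rm corr}\ge K$.

Now let $f=f_L$. The bound $\mathsf C\ge J/2$ follows from (20). To bound $\mathsf C_{\rm corr}$, we pass to an auxiliary channel on which the same receiver must still succeed, a strategy used for mismatched decoding in [10], [11].

We will construct, for every real $x$, a pair $(Y,Y')$ whose two marginals both have density $f_x=f(\cdot-x)$, and whose midpoint has a density $g_x$ with
$$
D(g_x\|f)\le\big(L/4+O(\sqrt L)\big)x^2 \tag{26}
$$
uniformly in $x$.

Given such pairs, draw them independently over time with $x=s_{i,t}$, and give the receiver $(\mathbf Y+\mathbf Y')/2$. Its decision regions are convex, so it is correct on the midpoint whenever it is correct on both $\mathbf Y$ and $\mathbf Y'$. Its error probability on the new channel is therefore at most $2P_{\rm e}$. By Fano's inequality,
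$$
(1-2P_{\rm e})\ln M-\ln2\le\frac1M\sum_{i,t}D(g_{s_{i,t}}\|f)\le\big(L/4+O(\sqrt L)\big)\frac{\ln M}R,
$$
which gives the desired bound on $R$.

It remains to prove (26). By symmetry, assume $x\ge0$. If $x=0$ or $x\ge L^{-1/2}$, take $Y'=Y$. The formula for $D$ in Step 3 of the proof of Theorem 1 gives
$$
D(x)=L\int_0^x\Pr\{|N-1|\le y\}\,dy\le L\int_0^x\Big(\frac y2+\frac1{2L}\Big)dy=\frac{Lx^2}4+\frac x2,
$$
which implies (26).

If $0<x<L^{-1/2}$, let $\rho=(f_x-f)\mathbf 1_{[1,2]}$. This function is nonnegative and has mass $p\le x/2$. Construct the pair as follows.

- With probability $p$, draw $Y$ from $\rho/p$ and, independently, $Y'$ uniformly from $[-\frac12,0]$.
- With probability $p$, do the same with the roles reversed.
- Otherwise, draw $Y=Y'$ from the density proportional to $f_x-\rho-2p\mathbf 1_{[-1/2,0]}$. This is nonnegative because $2p<\frac14<f(0)$.

Both marginals equal $f_x$. In the first two cases, the midpoint lies in $[\frac14,1]$ and has conditional density at most 4.

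Write $D(g_x\|f)=\int f\,\psi(g_x/f)$, where $\psi(a)=a\ln a-a+1$, and put $X=Lx$. We split the line into four parts.

- On $[1,2]$, we have $g_x=f$, and the contribution is zero.
- On $[-1+x,1]$, we have $|g_x-f|\le8p\le4x$. Since $\psi(a)\le(a-1)^2$, the contribution is $O(x^2)$.
- On $(2,\infty)$, we have $g_x/f=e^X$ and $\psi(e^X)\le X^2e^X/2$. The contribution is at most $\frac14Lx^2e^{\sqrt L-L}=O(x^2)$.
- On $(-\infty,-1+x)$, we have $g_x=f_x$, and the contribution is
$$
\frac{f(0)}L\Big[\psi(e^{-X})+\int_0^X\psi(e^{-y})\,dy\Big]=\frac{f(0)}L\big(X-1+e^{-X}\big)\le\frac{Lx^2}4.
$$

The implied constants are absolute, so (26) follows. ∎

## 6 Conclusion and Future Aspects

In i.i.d. symmetric log-concave noise under an average power constraint, signal design reduces the correlator's loss from an unbounded factor to a universal constant. The worst-case loss is exactly 6 dB over the whole trade-off of error exponents. It is exactly 3 dB for equal exponents, for a single exponent, and for the energy per bit with unlimited bandwidth.

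Two constants remain undetermined. For $M\ge3$ messages, we have only placed the worst-case power ratio between 2 and 3. The factor (2) is proved sufficient in the low-power limit, and we do not know whether it suffices at every power. Peak constraints, noise with memory, and sharp constants in the presence of signal-induced noise are also left open.

## Appendix

**Lemma 1.** *Let $f$ be positive, symmetric and log-concave, and use the notation of Step 2 in the proof of Theorem 1. If $y>0$ and $\tau(y)\le1$, then $\theta=\sqrt{y/m(y)}$ satisfies $\theta^2\ge u(y)$ and $C(\theta)\le\theta^2-\zeta(y)$.*

*Proof.* Write $h,m,u,H$ for the values at $y$. The assumption and (9) give $y+m\le h\le1/m$. It follows that
$$
\theta^2\ge u\ge H,\qquad \theta^2m^2=ym<1,\qquad \frac{ym}{1-ym}\le u.
$$
The last inequality is equivalent to $m+ymh\le h$, which holds because $mh\le1$.

Log-concavity of $\Pi$ gives the tangent bound
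$$
2\Pi(x)\le2\Pi(y)e^{-(x-y)/m}=m\,e^{\theta^2-H}e^{-x/m}.
$$
By symmetry, Taylor's formula and the identity $\mathbb E(|N|-x)^+=2\Pi(x)$,
$$
\begin{aligned}
e^{C(\theta)}=\mathbb E\cosh(\theta N)
&=1+\theta^2\int_0^\infty\cosh(\theta x)\,2\Pi(x)\,dx\\
&\le1+e^{\theta^2-H}\frac{\theta^2m^2}{1-\theta^2m^2}\\
&\le(1+u)e^{\theta^2-H}=e^{\theta^2-\zeta(y)}.
\end{aligned}
$$
This proves the lemma. ∎

The second lemma is the standard change-of-measure converse, in a form that allows unbounded signal amplitudes.

**Lemma 2.** *Let $f$ be symmetric and log-concave with $K<\infty$. Suppose that signals of power $P$ and arbitrary detectors achieve $(E_{\rm FA},E_{\rm MD})$. Put $d(\beta)=\limsup_n\frac1n\sum_tD(\beta s_t)$. Then both exponents are at most $d(1)$, and for every $\beta\in(0,1)$,*
$$
E_{\rm FA}\le d(\beta)\qquad\text{or}\qquad E_{\rm MD}\le d(1-\beta).
$$

*Proof.* By Jensen's inequality and Theorem 1, $\varphi(x)\le\mathbb E\varphi(N)+2Kx^2$. Convexity then gives $|\varphi'(x)|=O(1+|x|)$. Hence $|\varphi(N+x)-\varphi(x)|$ is at most a constant times $|N|(1+|x|+|N|)$. All moments of $N$ are finite, so
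$$
\operatorname{Var}[\varphi(N+x)-\varphi(N)]=O(1+x^2).
$$

For $\beta\in[0,1]$, let $Q$ be the law of $\beta\mathbf s+\mathbf N$. Under $Q$, the log-likelihood ratios of $Q$ to $\mathcal H_0$ and to $\mathcal H_1$ have means $\sum_tD(\beta s_t)$ and $\sum_tD((1-\beta)s_t)$. Their variances are $O(n)$ by the power constraint.

Let $A$ be the rejection region. If $Q(A)\ge\frac12$, Chebyshev's inequality gives
$$
P_{\rm FA}\ge\tfrac14\exp\Big\{-\sum_tD(\beta s_t)-O(\sqrt n)\Big\}.
$$
Otherwise $Q(A^c)\ge\frac12$, and the same bound holds for $P_{\rm MD}$ with $1-\beta$ in place of $\beta$. One of the two cases occurs for infinitely many $n$, which proves the stated alternative.

For $\beta=1$, we have $Q(A)=1-P_{\rm MD}\to1$, so $E_{\rm FA}\le d(1)$. Taking $\beta=0$ similarly gives $E_{\rm MD}\le d(1)$. ∎

## References

[1] Y. Marciano and N. Merhav, "Optimal signals and detectors based on correlation and energy," arXiv:2405.02931, 2024.

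[2] N. Merhav, "Optimal correlators and waveforms for mismatched detection," *IEEE Trans. Inform. Theory*, vol. 68, pp. 8342–8354, 2022.

[3] N. Merhav, "Optimal correlators for detection and estimation in optical receivers," *IEEE Trans. Inform. Theory*, vol. 67, no. 8, pp. 5200–5210, 2021.

[4] J. H. Miller and J. B. Thomas, "Detectors for discrete-time signals in non-Gaussian noise," *IEEE Trans. Inform. Theory*, vol. 18, no. 2, pp. 241–250, 1972.

[5] D. H. Johnson and G. C. Orsak, "Relation of signal set choice to the performance of optimal non-Gaussian detectors," *IEEE Trans. Commun.*, vol. 41, no. 9, pp. 1319–1328, 1993.

[6] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inform. Theory*, vol. 36, no. 5, pp. 1019–1030, 1990.

[7] A. Ganti, A. Lapidoth, and İ. E. Telatar, "Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit," *IEEE Trans. Inform. Theory*, vol. 46, no. 7, pp. 2315–2328, 2000.

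[8] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inform. Theory*, vol. 42, no. 5, pp. 1520–1529, 1996.

[9] M. Madiman, P. Nayar, and T. Tkocz, "Sharp moment-entropy inequalities and capacity bounds for log-concave distributions," arXiv:1811.00345, 2018.

[10] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," *IEEE Trans. Inform. Theory*, vol. 67, no. 4, pp. 2013–2033, 2021.

[11] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[12] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, pp. 256–306, 2015.

[13] S. Brazitikos and G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," arXiv:2405.07253, 2024.

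[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.
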